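# TWO SHARP PARAMETER THRESHOLDS FOR PENG'S MERIT FUNCTION FOR NONLINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

### Abstract

Peng's merit function for the nonlinear complementarity problem depends on two positive parameters $\alpha,\beta$. For $\alpha\beta\le1$, Qi and Zhang showed that its stationary points solve $P_0$ problems, and that the cluster points of a derivative-free descent method solve monotone problems. We prove that both statements hold exactly when $\alpha\beta<9$. We then find a second threshold $t^*\in(729,1296)$, above which failure is no longer confined to special examples. Let $\alpha\beta>t^*$, and take any solution with a positive definite Jacobian and $d\ge1$ degenerate indices. Then suitable, arbitrarily small constant perturbations of the problem create at least $2^{cd}$ local minimizers arbitrarily near that solution, and at most one of them solves the perturbed problem. The constant $c>0$ depends only on $\alpha,\beta$ and on the modulus and norm of the Jacobian. The threshold $t^*$ cannot be lowered.

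**Keywords:** Complementarity problem, NCP-function, derivative-free descent method, degenerate solution, local minimizer.

### 1. Introduction

Let $F:\Re^n\to\Re^n$ be continuously differentiable. The nonlinear complementarity problem NCP($F$) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1}$$

If $\phi\ge0$ vanishes exactly on $\mathcal C=\{(a,b):a\ge0,\ b\ge0,\ ab=0\}$, then the solutions of (1) are the zeros of

$$\Psi(x)=\sum_{i=1}^n\phi(x_i,F_i(x)).\tag{2}$$

To solve (1) by minimizing $\Psi$, one must rule out other stationary points. In 1995, Yamashita and Fukushima [10] did so for the implicit Lagrangian when the Jacobian is positive definite. For the squared Fischer-Burmeister function, Geiger and Kanzow [5] treated monotone problems and gave a derivative-free descent method, and Facchinei and Soares [4] treated $P_0$ problems. The last two results rest on a sign property of the partial derivatives,

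$$\phi_a(a,b)\,\phi_b(a,b)>0\quad\text{for }(a,b)\notin\mathcal C.\tag{3}$$

The later families of Kanzow and Kleinmichel [6] and of Chen and Pan [2] keep this property over their whole parameter ranges. This is not so for the function of Peng [7],

$$\phi(a,b)=\big(\sqrt{a^2+\alpha b^2}-a\big)\big(\sqrt{\beta a^2+b^2}-b\big),\qquad\alpha,\beta>0,\tag{4}$$

which is the subject of this paper. Qi and Zhang [9], drawing on a report of Qi and Peng [8], established (3) for $\alpha\beta\le1$. From it they obtained a stationary point theorem and a convergence theorem for derivative-free descent. We know of no wider range in the literature. They also noted that (3) fails when $\alpha\beta=100$. They nevertheless recommended large parameters near a solution, proved a descent property for all parameters near strictly complementary solutions, and computed with $\alpha=\beta=10$.

We determine how far the parameters can be raised. There are three ranges.

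- If $\alpha\beta<9$, the stationary point theorem and the cluster point theorem of [9] remain true. Both are false whenever $\alpha\beta\ge9$.
- If $9<\alpha\beta\le t^*$, some strongly monotone affine problems have local minimizers that are not solutions. A suitable multiple of the identity matrix still has none, whatever the constant term.
- If $\alpha\beta>t^*$, then *every* positive definite matrix $M$ of order $n$ has a constant term $r$ for which the merit function of $Mx+r$ has at least $2^{cn}$ local minimizers. Here $c>0$ depends on $M$ only through its modulus and norm. A local version holds at every degenerate solution with positive definite Jacobian.

The last statement is the main result. It shows that strict complementarity, which is assumed in the local analysis of [9], is exactly what makes large parameters safe under perturbation at a solution with positive definite Jacobian. The proof selects many weakly coupled coordinates by a theorem of Bourgain and Tzafriri [1]. It then counts minimizers by averaging over $r$, in the spirit of the Kac-Rice formula.

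Section 2 studies $\phi$ and defines $t^*$. Section 3 deals with stationary points and Section 4 with the descent method. The exponential lower bound is proved in Section 5. Section 6 illustrates the results for $\alpha=\beta=10$.

### 2. Properties of $\phi$ and Definitions

Put $t=\alpha\beta$, $Z=\sqrt{a^2+\alpha b^2}$ and $W=\sqrt{\beta a^2+b^2}$. The function $\phi$ is positively homogeneous of degree two and smooth away from the origin. Hence its Hessian is bounded and its gradient is Lipschitz on $\Re^2$. The gradient vanishes on $\mathcal C$. Unless stated otherwise, norms are Euclidean or spectral. Positive definite matrices need not be symmetric.

**Proposition 2.1** *Let $(a,b)\notin\mathcal C$. If $ab\ge0$, then $\phi_a$ and $\phi_b$ are both positive when $a,b>0$, and both negative otherwise. If $ab<0$, then $\phi_a\phi_b$ has the sign of*

$$2-(t-1)v(1-v),\qquad\text{where } v=|b|/W.\tag{5}$$

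*In particular, (3) holds if and only if $t<9$.*

*Proof.* Logarithmic differentiation gives

$$\frac{\phi_a}{\phi}=-\frac1Z+\frac{\beta a}{W(W-b)},\qquad\frac{\phi_b}{\phi}=-\frac1W+\frac{\alpha b}{Z(Z-a)}.\tag{6}$$

Since $\beta a^2=W^2-b^2$ and $\alpha b^2=Z^2-a^2$, it follows that

$$a\phi_a=(1-\sigma)\phi,\qquad b\phi_b=(1+\sigma)\phi,\qquad\sigma=\frac aZ-\frac bW.\tag{7}$$

If $ab>0$, then $|\sigma|<1$ and the claim follows. If $a=0>b$, then $\phi_a<0$ by (6) and $\phi_b<0$ by (7). The case $b=0>a$ is the same.

Let $ab<0$ and $s=|b|/(\sqrt\beta\,|a|)$. Then $|\sigma|=u+v$, where

$$u=\frac{|a|}Z=\frac1{\sqrt{1+ts^2}},\qquad v=\frac s{\sqrt{1+s^2}}.\tag{8}$$

By (7), $\phi_a\phi_b$ has the sign of $u+v-1$. As $s^2=v^2/(1-v^2)$, this is the sign of

$$1-(1-v)^2(1+ts^2)=\frac v{1+v}\big[2-(t-1)v(1-v)\big].$$

Finally, $v(1-v)$ takes every value in $(0,1/4]$. $\square$

Let $\rho=(\beta/\alpha)^{1/4}$. Displaying the parameters as superscripts, we have

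$$\phi^{\alpha,\beta}(a,\rho b)=\rho\,\phi^{\sqrt t,\sqrt t}(a,b).\tag{9}$$

So replacing $(F,\alpha,\beta)$ by $(F/\rho,\sqrt t,\sqrt t)$ multiplies $\Psi$ by a constant and leaves the numbers $\phi_b(x_i,F_i(x))$ unchanged. For the rest of this section we take $\alpha=\beta$, so that $\phi(a,b)=\phi(b,a)$.

Near the positive $a$-axis,

$$\phi(a,b)=b^2\chi(a,b),\qquad\chi=\frac{\alpha(W-b)}{Z+a},\qquad\chi(1,0)=\frac\omega2,\qquad\omega:=t^{3/4},\tag{10}$$

and $\chi$ is smooth and homogeneous of degree zero. Thus $\nabla^2\phi(1,0)=\mathrm{diag}(0,\omega)$ and $\nabla^2\phi(0,1)=\mathrm{diag}(\omega,0)$.

In the quadrant $a>0>b$, formula (7) gives $\phi_b<0$ and

$$-\frac{\phi_a}{\phi_b}=R_t(s):=t^{1/4}\,s\,\frac{1-u-v}{1+u+v},\tag{11}$$

with $u,v$ as in (8). For $t\ge9$, the set $\{s>0:R_t(s)\ge0\}$ is a nonempty compact interval by (5). Define

$$\kappa=\kappa(t)=\max_{s>0}R_t(s).$$

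**Lemma 2.2** *The function $\kappa$ is continuous and strictly increasing on $[9,\infty)$, with $\kappa(9)=0$. The equation $\kappa(t)=1$ has a unique root $t^*$, and $729<t^*<1296$.*

*Proof.* For $t$ in a bounded interval the maximum can be taken over a fixed compact set, so $\kappa$ is continuous. For fixed $s$, the number $u$ decreases strictly in $t$. Hence $R_t(s)$ increases strictly once it is nonnegative, and $\kappa$ is strictly increasing. By (5), $\kappa(9)=0$.

The arithmetic-geometric mean inequality gives $27v^2(1-v)\le(1+v)^3$. Therefore

$$R_t(s)<t^{1/4}s\,\frac{1-v}{1+v}=t^{1/4}\sqrt{\frac{v^2(1-v)}{(1+v)^3}}\le\Big(\frac t{729}\Big)^{1/4},$$

and $\kappa(729)<1$. For $t=1296$ and $s=2/3$ we have $u+v<\frac1{24}+\frac59<\frac35$, so $R_t(s)>4\cdot\frac14=1$. $\square$

**Lemma 2.3** *Let $t>9$. Then $R_t$ has a unique maximizer. For every $m\in(0,\kappa)$ there is a point $z=(a,b)$ with $a>0>b$ such that $\phi_a(z)+m\phi_b(z)=0$ and $\nabla^2\phi(z)$ is positive definite.*

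*Proof.* We work on the open interval where $R_t>0$, that is, where $\sigma=u+v<1$. A dot denotes $s\,d/ds$. With $U=u(1-u^2)$ and $V=v(1-v^2)$, we have $\dot u=-U$, $\dot v=V$ and

$$\frac{\dot R_t}{R_t}=\frac G{1-\sigma^2},\qquad G=1-\sigma^2-2(V-U).$$

Suppose $G=0$. Then $V-U=(v-u)(1-u^2-uv-v^2)>0$, so $v>u$. Moreover,

$$0=G=(1-v^2)(1-2v)+u(2-2v-u-2u^2)\le(1-v^2)(1-2v)+(1-v)^2=2(1-v)(1-v-v^2),$$

so $v<2/3$. Consequently $1+\sigma-3v^2>0$ and $u^2+v^2\le v\sigma<2/3$. These inequalities and $V>U$ give

$$-\tfrac12\dot G=V(1+\sigma-3v^2)+U(1-\sigma-3u^2)\ge U(2-3u^2-3v^2)>0.$$

Thus $\dot G<0$ at every zero of $G$, and so $G$ has only one zero. That zero is the maximizer of $R_t$. To its right, $R_t$ falls from $\kappa$ to $0$ with negative derivative.

Choose $z$ in the quadrant $a>0>b$ with $R_t(s)=m$ and $R_t'(s)<0$. Put $H=\nabla^2\phi(z)$ and $w=(1,m)$. By homogeneity $Hz=\nabla\phi(z)$, so $z^THz=2\phi(z)>0$ and $w^THz=0$. The derivative $\partial_ws$ of $s$ along $w$ is negative. Differentiating the identity $\phi_a+m\phi_b=|\phi_b|(R_t(s)-m)$ along $w$ therefore gives

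$$w^THw=|\phi_b|\,R_t'(s)\,\partial_ws>0.$$

Since $z$ and $w$ form a basis, $H$ is positive definite. $\square$

**Definition 2.1**

(a) *For $r\in\Re^n$, $\Psi_r$ is the merit function (2) of $F+r$.*

(b) *For $\nu>0$, $\mathcal M_\nu$ is the class of square matrices $A$, of any order, such that*

$$h^TAh\ge\nu\big(\|h\|^2+\|Ah\|^2\big)\quad\text{for all }h.$$

(c) *Let $x^*$ be a solution at which $M=F'(x^*)$ is positive definite, and let $\mathcal I=\{i:x_i^*>0\}$. An index $i$ is degenerate if $x_i^*=F_i(x^*)=0$. Its reduced slope is*

$$m_i=M_{ii}-M_{i\mathcal I}M_{\mathcal I\mathcal I}^{-1}M_{\mathcal Ii},$$

*with $m_i=M_{ii}$ if $\mathcal I$ is empty.*

We say that $M$ has modulus $\mu>0$ if $h^TMh\ge\mu\|h\|^2$ for all $h$. If also $\|M\|\le L$, then $M\in\mathcal M_\nu$ with $\nu=\mu/(1+L^2)$. Every $A\in\mathcal M_\nu$ satisfies $\|A\|\le1/\nu$ and $\nu\le A_{ii}\le1/\nu$.

### 3. Unconstrained Reformulation

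Let $p(x)$ and $q(x)$ have the components $\phi_a(x_i,F_i(x))$ and $\phi_b(x_i,F_i(x))$. Then

$$\nabla\Psi(x)=p(x)+F'(x)^Tq(x).\tag{12}$$

Recall that $A$ is a $P_0$-matrix if every $y\ne0$ has an index $i$ with $y_i\ne0$ and $y_i(Ay)_i\ge0$. This class is closed under transposition [3], and it contains the Jacobians of all $P_0$-functions.

**Theorem 3.4** *If $\alpha\beta<9$, every stationary point $x$ of $\Psi$ at which $F'(x)$ is a $P_0$-matrix solves (1). If $\alpha\beta\ge9$, there is a solvable monotone problem with a stationary point that is not a solution.*

*Proof.* Given Proposition 2.1, the first part is the usual argument [4, 5]. If $x$ is not a solution, then $q\ne0$ by (3). Choose $i$ with $q_i\ne0$ and $q_i(F'(x)^Tq)_i\ge0$. Then $q_i(\nabla\Psi(x))_i\ge p_iq_i>0$.

If $\alpha\beta\ge9$, then (5) and (7) give a point with $a>0>b$ and $\phi_a(a,b)=0$. Adapting an example from [10], take $n=1$ and $F(x)=(x-a)^3+b$. The unique solution is $a+|b|^{1/3}$, but $\Psi'(a)=0$. $\square$

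Up to the second threshold, some problems remain safe.

**Theorem 3.5** *Let $\alpha=\beta$.*

(a) *If $9<t<t^*$, then a stationary point $x$ of $\Psi$ solves (1) provided that*

$$\big\|F'(x)-\tfrac12(\kappa^{-1}+\kappa)I\big\|<\tfrac12(\kappa^{-1}-\kappa).\tag{13}$$

(b) *If $0<t\le t^*$ and $F(x)=x+r$, then the solution is the only local minimizer of $\Psi$, for every $r$.*

*Proof.* (a) On all of $\Re^2$ we have $(\phi_a+\kappa\phi_b)(\phi_a+\kappa^{-1}\phi_b)\ge0$. This is clear if $\phi_a\phi_b\ge0$. Otherwise we may assume $a>0>b$ by symmetry, and then both factors are nonpositive by (11). Summing over the coordinates gives

$$\big\|p+\tfrac12(\kappa^{-1}+\kappa)q\big\|\ge\tfrac12(\kappa^{-1}-\kappa)\|q\|.$$

At a stationary point $p=-F'(x)^Tq$, so (13) forces $q=0$ and then $p=0$. By homogeneity, $2\Psi(x)=x^Tp+F(x)^Tq=0$.

(b) The derivative of $x_i\mapsto\phi(x_i,x_i+r_i)$ is $\phi_a+\phi_b$. This sum is positive in the open first quadrant. By Proposition 2.1, (11) and Lemma 2.3, it is negative outside $\Re^2_+$, except on two rays when $t=t^*$. A line of slope one meets these rays at most once. So each term of the separable function $\Psi$ decreases strictly to zero and then increases strictly. $\square$

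For a symmetric Jacobian, (13) says that the eigenvalues lie in $(\kappa,1/\kappa)$. This interval is exact. By (11) and symmetry, for every other $m>0$ some function $F(x)=mx+r$ has a stationary point that is not a solution.

### 4. The Descent Method

Fix $\gamma,\delta\in(0,1)$. The method of [9], run without a stopping tolerance, is

$$x^{k+1}=x^k-\gamma^{j_k}q(x^k),$$

where $j_k$ is the least integer $j\ge0$ such that

$$\Psi\big(x^k-\gamma^jq(x^k)\big)\le\Psi(x^k)-\delta\gamma^{2j}\|q(x^k)\|^2.\tag{14}$$

**Theorem 4.6** *If $\alpha\beta<9$ and $F$ is monotone, the method is well defined and all its cluster points solve (1). If $\alpha\beta\ge9$, there are a strongly monotone affine $F$ and a starting point that is not a solution, at which the method stays forever.*

*Proof.* Let $\alpha\beta<9$. At a solution, (14) holds with $j=0$. At any other point $\bar x$, (3) and (12) give

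$$\nabla\Psi(\bar x)^Tq=p^Tq+q^TF'(\bar x)q>0.$$

Hence (14) holds strictly at $\bar x$ for some $j$, and by continuity it holds near $\bar x$ for the same $j$. Each iterate in a small neighborhood of $\bar x$ therefore lowers $\Psi$ by at least $\frac12\delta\gamma^{2j}\|q(\bar x)\|^2$. Only finitely many iterates can do so, and $\bar x$ is not a cluster point.

If $\alpha\beta\ge9$, then (5) and (7) give a point with $a<0<b$ and $\phi_b(a,b)=0$. For $F(x)=x-a+b$ and $x^0=a$ we have $q(x^0)=0$. $\square$

**Remark.** For $\alpha\beta>9$, strict complementarity cannot be dropped from the local descent property [9, Theorem 5.11]. By (9) we may take $\alpha=\beta$. Choose $(a,b)$ with $\phi_a\phi_b<0$, and let

$$F(x)=\begin{pmatrix}\mu&1\\-1&\mu\end{pmatrix}(x-x^*),\qquad x^*=(1,0)^T,\qquad x=x^*+\varepsilon(-b,a)^T.$$

By (10), $p_1=O(\varepsilon^2)$ and $q_1=\omega\varepsilon(a-\mu b)+O(\varepsilon^2)$. Also $(p_2,q_2)=\varepsilon\nabla\phi(a,b+\mu a)$. Hence

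$$\lim_{\varepsilon\downarrow0}\varepsilon^{-2}\,\nabla\Psi(x)^Tq(x)=\phi_a(a,b)\phi_b(a,b)+O(\mu).$$

For small $\mu>0$ the problem is strongly monotone, and $-q$ is an ascent direction at points arbitrarily near its solution.

### 5. A Local Property Near Degenerate Solutions

Until Theorem 5.12 we assume $\alpha=\beta$ and $t>9$, so that $\omega>1$. We fix $\nu>0$ and put

$$\mathcal B=(0,\kappa)\cup(1/\kappa,\infty).$$

This set contains all positive numbers exactly when $t>t^*$.

After perturbation and rescaling, the merit function near a solution will be close to a model function

$$f_r(\xi)=\sum_{i\in J}\phi\big(\xi_i,(A\xi)_i+r_i\big)+\frac\omega2\sum_{i\notin J}\xi_i^2,\qquad\xi\in\Re^n,\tag{15}$$

where $A\in\mathcal M_\nu$, $J$ is a nonempty index set and $r\in\Re^J$. Write $\bar J$ for the complement of $J$, and let

$$B=A_{JJ},\qquad C=\omega^{-1}A_{J\bar J}A_{J\bar J}^T.$$

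Suppose that pairs $(a_i,b_i)$, $i\in J$, with gradients $(p_i,q_i)=\nabla\phi(a_i,b_i)$, satisfy

$$p+B^Tq=0,\qquad r=b-Ba+Cq.\tag{16}$$

Direct substitution shows that the vector $\xi$ given by

$$\xi_J=a,\qquad\xi_{\bar J}=-\omega^{-1}A_{J\bar J}^Tq\tag{17}$$

satisfies $(A\xi)_J+r=b$ and $\nabla f_r(\xi)=0$. We first solve a scalar version of (16), with an error term $g$, in two different ways.

**Lemma 5.7** *Let $m\in\mathcal B$ and $\theta\ge0$. There are a sign $\varsigma\in\{-1,1\}$, constants $K\ge1$ and $\lambda\in(0,\omega]$, and two maps*

$$\zeta^0,\zeta^1:\{(\tau,g):\tau>0,\ K|g|\le\tau\}\to\Re^2\setminus\{0\}$$

*that are Lipschitz, are positively homogeneous of degree one and have disjoint ranges. At $(a,b)=\zeta^j(\tau,g)$ they satisfy*

$$b-ma+\theta\phi_b=\varsigma\tau,\qquad\phi_a+m\phi_b=g,\tag{18}$$

$$w^T\nabla^2\phi(a,b)\,w\ge\lambda\Big(\min\{w_1^2,w_2^2\}-\frac{\nu^2}2\|w\|^2\Big)\quad\text{for all }w\in\Re^2.\tag{19}$$

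*Proof.* The map $T(a,b)=(b-ma+\theta\phi_b,\ \phi_a+m\phi_b)$ is positively homogeneous of degree one.

If $m<\kappa$, let $\varsigma=-1$ and $z^0=(1,0)$, and let $z^1$ be the point of Lemma 2.3. At $z^1$ we have $a>0>b$ and $\phi_b<0$.

Otherwise $1/m<\kappa$. Let $\varsigma=1$ and $z^0=(0,1)$, and obtain $z^1$ by exchanging the coordinates of the point that Lemma 2.3 gives for $1/m$. At $z^1$ we then have $a<0<b$, $\phi_b>0$ and $\phi_a+m\phi_b=0$.

In both cases we can multiply $z^0$ and $z^1$ by positive numbers so that $T(z^j)=(\varsigma,0)$. Each matrix $H=\nabla^2\phi(z^j)$ is positive definite or equals $\mathrm{diag}(0,\omega)$ or $\mathrm{diag}(\omega,0)$. So for some $\lambda\in(0,\omega]$, both matrices satisfy $w^THw\ge\lambda\min\{w_1^2,w_2^2\}$.

We claim that $T'(z^j)$ is nonsingular. Let $T'(z^j)w=0$ and write $Hw=(P,Q)$. Then $P=-mQ$ and $w_2-mw_1=-\theta Q$, so $w^THw=-\theta Q^2\le0$. As $H$ is symmetric and positive semidefinite, $Hw=0$, and hence $w_2=mw_1$. The kernel of $H$ lies in a coordinate axis, so $w=0$.

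By the inverse function theorem, for large $K$ there are smooth curves $z^j(g)$, $|g|\le1/K$, with $z^j(0)=z^j$ and $T(z^j(g))=(\varsigma,g)$. Put $\zeta^j(\tau,g)=\tau z^j(g/\tau)$. These maps satisfy (18). They have bounded derivatives on a convex set, so they are Lipschitz. As $K$ grows, their ranges shrink to two distinct rays. Since $\nabla^2\phi$ is continuous off the origin and homogeneous of degree zero, a large $K$ gives both disjointness and (19). $\square$

If $B=mI$ and $C=\theta I$, the lemma gives $2^{|J|}$ solutions of (16) with one and the same $r$. A coupling of small spectral norm can still move individual coordinates far when $|J|$ is large, so these solutions need not survive. We therefore let $r$ depend on the choice of branches, and recover a common $r$ by comparing volumes.

**Proposition 5.8** *Let $m\in\mathcal B$ and $\theta\ge0$. There is $\varepsilon_0>0$, depending only on $t,\nu,m,\theta$, with the following property. If $A\in\mathcal M_\nu$, $\|B-mI\|\le\varepsilon_0$ and $\|C-\theta I\|\le\varepsilon_0$, then for some $r$ the function $f_r$ has at least $(3/2)^{|J|}$ strict local minimizers.*

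*Proof.* Put $k=|J|$, $E=B-mI$, $E'=C-\theta I$ and $Y=[1,2]^J$. Fix $S\in\{0,1\}^J$. For $y\in Y$ and arbitrary $g\in\Re^J$, define

$$(a_i,b_i)=\zeta^{S_i}\big(y_i+K|g_i|,\ g_i\big),\qquad(p_i,q_i)=\nabla\phi(a_i,b_i).$$

The argument of $\zeta^{S_i}$ always lies in its domain. The scalar maps $(y_i,g_i)\mapsto a_i$ and $(y_i,g_i)\mapsto q_i$ are Lipschitz and positively homogeneous. So there is $\Lambda$, independent of $k$ and $S$, such that

$$\|a\|,\|q\|\le\Lambda(\|y\|+\|g\|),\qquad\|\Delta a\|,\|\Delta q\|\le\Lambda(\|\Delta y\|+\|\Delta g\|),\tag{20}$$

where $\Delta$ denotes the difference between the values at two arguments. Set

$$\eta=\frac1{400},\qquad\varepsilon_0=\frac\eta{(2K+4)\Lambda}.$$

*Step 1: stationary points.* By (18), the first equation of (16) reads $g=-E^Tq(y,g)$. Since $\varepsilon_0\Lambda\le1/2$, the right side is a contraction in $g$. By (20), its fixed point $g(y)$ satisfies

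$$\|g(y)\|\le2\varepsilon_0\Lambda\|y\|,\qquad\|\Delta g\|\le2\varepsilon_0\Lambda\|\Delta y\|.$$

Define $r$ by the second equation of (16). Taking $|g|$ componentwise, we obtain from (18)

$$\varsigma r=y+e_S(y),\qquad e_S(y)=K|g(y)|+\varsigma(E'q-Ea),$$

and the estimates above give

$$\|e_S(y)\|\le\eta\|y\|\le2\eta\sqrt k,\qquad\|\Delta e_S\|\le\eta\|\Delta y\|.\tag{21}$$

For this $r$, formula (17) defines a stationary point $\xi$ of $f_r$.

*Step 2: they are strict local minimizers.* No pair $(a_i,b_i)$ is zero, so $f_r$ is smooth near $\xi$. For $h\ne0$ put $N=(\|h\|^2+\|Ah\|^2)^{1/2}$ and $\ell_i=\min\{|h_i|,|(Ah)_i|\}$, $1\le i\le n$. By the Cauchy-Schwarz inequality, $\nu N^2\le h^TAh\le\|\ell\|N$, so $\|\ell\|\ge\nu N$. Using (19) and $\lambda\le\omega$, we get

$$h^T\nabla^2f_r(\xi)h\ge\lambda\Big(\|\ell\|^2-\frac{\nu^2}2N^2\Big)\ge\frac{\lambda\nu^2}2N^2>0.$$

*Step 3: a common constant term.* Let $Y_S=\{y+e_S(y):y\in Y\}$, a compact set. By (21), the map $y\mapsto y+e_S(y)$ has an inverse with Lipschitz constant $1/(1-\eta)$. Hence $\operatorname{vol}Y_S\ge(1-\eta)^k$.

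Let $\operatorname{dist}_1$ denote distance in the $\ell_1$-norm. By (21), all $2^k$ sets $Y_S$ lie in

$$\Omega=\{y\in\Re^J:\operatorname{dist}_1(y,Y)\le2\eta k\},$$

and

$$\operatorname{vol}\Omega\le e^{40\eta k}\int_{\Re^J}e^{-20\operatorname{dist}_1(y,Y)}\,dy=\big(1.1\,e^{0.1}\big)^k<1.25^k.$$

So some point of $\Omega$ lies in at least $\big(2(1-\eta)/1.25\big)^k>(3/2)^k$ of the sets $Y_S$. Call this point $\varsigma r$. Each of these $S$ gives a strict local minimizer of the same function $f_r$. The minimizers are distinct, because the pair $(\xi_i,(A\xi)_i+r_i)$ lies in the range of $\zeta^{S_i}$ and so determines $S_i$. $\square$

To find a suitable set $J$ we use the following theorem of Bourgain and Tzafriri, in the form stated in [11, Theorem C].

**Lemma 5.9** [1] *There is an absolute constant $c_1>0$ such that, for every $\varepsilon\in(0,1)$ and every matrix $T$ of order $N$ with zero diagonal, some index set $J$ satisfies $|J|\ge c_1\varepsilon^2N$ and $\|T_{JJ}\|\le\varepsilon\|T\|$.*

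**Proposition 5.10** *Let $\mathcal B_0\subset\mathcal B$ be compact. There is $c_0=c_0(t,\nu,\mathcal B_0)>0$ with the following property. Let $A\in\mathcal M_\nu$, and let $D_0$ be a nonempty set of indices $i$ with $A_{ii}\in\mathcal B_0$. Then there are $J\subset D_0$ with $|J|\ge c_0|D_0|$ and $r\in\Re^J$ such that $f_r$ has at least $(3/2)^{|J|}$ strict local minimizers.*

*Proof.* Around each point $(m,\theta)$ of the compact set $\mathcal B_0\times[0,\nu^{-2}]$, take the open square of half-side

$$\varepsilon_1=\frac{\varepsilon_0(t,\nu,m,\theta)}{2+2/\nu}.$$

Fix a finite subcover, consisting of $N_0$ squares. It does not depend on $A$.

For $i\in D_0$ put $\theta_i=\omega^{-1}\sum_{j\ne i}A_{ij}^2\in[0,\nu^{-2}]$. One of the squares contains $(A_{ii},\theta_i)$ for at least $|D_0|/N_0$ indices $i$. Let it have center $(m,\theta)$ and half-side $\varepsilon_1$.

The off-diagonal parts of $A$ and $AA^T$ have norms at most $2/\nu$ and $2/\nu^2$. Apply Lemma 5.9 to the first of them, restricted to the chosen indices. Then apply it to the second, restricted to the indices that remain. We obtain a set $J$ on which both off-diagonal parts have norm at most $\varepsilon_1$. Since only finitely many values of $\varepsilon_1$ occur, $|J|\ge c_0|D_0|$ with $c_0=c_0(t,\nu,\mathcal B_0)>0$.

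Let $B_0$ be the diagonal part of $B$. Then $\|B-B_0\|\le\varepsilon_1$, so $\|B-mI\|\le2\varepsilon_1\le\varepsilon_0$ and $\|BB^T-B_0^2\|\le2\varepsilon_1/\nu$. Furthermore $\omega C=(AA^T)_{JJ}-BB^T$, and the diagonal part of $(AA^T)_{JJ}$ is $B_0^2+\omega\,\mathrm{diag}(\theta_i)$. Therefore

$$\|C-\theta I\|\le\varepsilon_1+\omega^{-1}\big(\varepsilon_1+2\varepsilon_1/\nu\big)\le\varepsilon_0.$$

Proposition 5.8 now applies. $\square$

**Theorem 5.11** *Let $\alpha=\beta$, $t>9$ and $\nu>0$, and let $\mathcal B_0\subset\mathcal B$ be compact. There is $c=c(t,\nu,\mathcal B_0)>0$ with the following property. Let $x^*$ solve (1), with $F'(x^*)\in\mathcal M_\nu$. Suppose that $d\ge1$ degenerate indices have their reduced slopes in $\mathcal B_0$. Then for every $\epsilon>0$ there is $r$ with $\|r\|<\epsilon$ such that $\Psi_r$ has at least $2^{cd}$ local minimizers within distance $\epsilon$ of $x^*$, of which at most one solves NCP($F+r$).*

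*Proof.* Let $M=F'(x^*)$ and $\mathcal I=\{i:x_i^*>0\}$. Let $D$ be the set of all degenerate indices, and let $D_0\subset D$ consist of the $d$ given ones. We perform a principal pivot [3] on $\mathcal I$. For $h\in\Re^n$, put

$$\big(\xi_i,(A\xi)_i\big)=\begin{cases}\big((Mh)_i,\ h_i\big),&i\in\mathcal I,\\ \big(h_i,\ (Mh)_i\big),&i\notin\mathcal I.\end{cases}$$

Since $M_{\mathcal I\mathcal I}$ is nonsingular, $h\mapsto\xi$ is a linear bijection, and this formula defines a matrix $A$. Both sides of the inequality in Definition 2.1(b) are unchanged by the exchange, so $A\in\mathcal M_\nu$. For $i\in D$, the entry $A_{ii}$ is the reduced slope $m_i$. Proposition 5.10 gives $J\subset D_0$ and $\bar r\in\Re^J$ such that $f_{\bar r}$ has at least $2^{cd}$ strict local minimizers, where $c=c_0\log_2(3/2)$.

For small $\tau>0$ define $r=r(\tau)$ by

$$r_i=\tau\bar r_i\quad(i\in J),\qquad r_i=\sqrt\tau\quad(i\in D\setminus J),\qquad r_i=0\quad(i\notin D).$$

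Consider the pairs $(x_i,F_i(x)+r_i)$ at $x=x^*+\tau h$, with $h$ in a bounded set and $\tau\downarrow0$.

- For $i\in J$, the pair is $\tau\big(\xi_i,\ (A\xi)_i+\bar r_i+o(1)\big)$.
- For $i\in\mathcal I$, the first entry tends to $x_i^*>0$ and the second is $\tau(\xi_i+o(1))$.
- For all other $i$, the first entry is $\tau\xi_i$ and the second is eventually at least $\sqrt\tau/2$.

By homogeneity, (10) and the symmetry of $\phi$,

$$\tau^{-2}\,\Psi_{r(\tau)}(x^*+\tau h)\to f_{\bar r}(\xi)\tag{22}$$

uniformly on bounded sets.

Surround the strict local minimizers found above by disjoint closed balls, so small that on each ball the value of $f_{\bar r}$ at the center is below its minimum on the boundary. For small $\tau$ the left side of (22) has the same property, and hence has a local minimizer inside each ball. This gives at least $2^{cd}$ local minimizers of $\Psi_{r(\tau)}$ at distance $O(\tau)$ from $x^*$, while $r(\tau)\to0$.

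Finally, $F$ is strictly monotone on a ball around $x^*$. Any two solutions $x,y$ of NCP($F+r$) satisfy $(x-y)^T(F(x)-F(y))\le0$, so that ball contains at most one solution. $\square$

We now return to arbitrary $\alpha,\beta>0$ and state the main result.

**Theorem 5.12** *Let $x^*$ be a solution of (1) with exactly $d$ degenerate indices. Suppose that $F'(x^*)$ has modulus $\mu>0$ and norm at most $L$.*

(a) *Let $\alpha\beta>t^*$ and $d\ge1$. For every $\epsilon>0$ there is $r$ with $\|r\|<\epsilon$ such that $\Psi_r$ has at least $2^{cd}$ local minimizers within distance $\epsilon$ of $x^*$, of which at most one solves NCP($F+r$). The constant $c>0$ depends only on $\alpha,\beta,\mu,L$.*

(b) *If $d=0$, then for all $\alpha,\beta$ there is $\epsilon>0$ such that, for $\|r\|<\epsilon$, every stationary point of $\Psi_r$ within distance $\epsilon$ of $x^*$ solves NCP($F+r$).*

(c) *The threshold in (a) is sharp. If $\alpha\beta\le t^*$ and $F(x)=\rho x$, then $x^*=0$ has $d=n$, but $\Psi_r$ has exactly one local minimizer for every $r$.*

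*Proof.* (a) By (9) we may pass to $F/\rho$ and equal parameters. The new Jacobian lies in $\mathcal M_\nu$ with $\nu=\rho\mu/(\rho^2+L^2)$. Its reduced slopes are diagonal entries of a matrix in $\mathcal M_\nu$, so they lie in $[\nu,1/\nu]$. Since $\kappa>1$, we have $\mathcal B=(0,\infty)$. Apply Theorem 5.11 with $\mathcal B_0=[\nu,1/\nu]$.

(b) Near each nonzero point of $\mathcal C$, the inequality in (3) holds for all parameters. This is [9, Proposition 5.10], and it also follows from (5). For small $\epsilon$, all pairs $(x_i,F_i(x)+r_i)$ lie in such neighborhoods and $F'(x)$ is positive definite. The first part of the proof of Theorem 3.4 then applies.

(c) Combine (9) with Theorem 3.5(b). $\square$

**Remark.** Since $2^{cd}>1$, part (a) always produces a local minimizer that is not a solution. Taking $F(x)=Mx$ and $x^*=0$ gives $d=n$, which is the statement about all positive definite matrices made in the introduction. The theorem concerns a suitably chosen $r$, and makes no claim about $r=0$ or about a random $r$. We do not know whether $c$ can be taken independent of $\mu$ and $L$.

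### 6. A Numerical Illustration

The experiments in [9] use $\alpha=\beta=10$, so $t=100$ lies between the two thresholds. Taking $s=3/4$ in (11) gives $v=3/5$ and $u<2/15$. Hence

$$\kappa(100)>\frac{3\sqrt{10}}{26}>\frac13.$$

For these parameters, Theorem 5.11 therefore applies to all degenerate indices whose reduced slopes are at most $1/3$ or at least $3$.

The effect already appears for $F_i(x)=3x_i+1$, $1\le i\le n$, whose unique solution is $x=0$. By Lemma 2.3, symmetry and homogeneity, each term $\phi(x_i,3x_i+1)$ has a second strict local minimizer. The following rounded values locate it near $-0.3$.

| $x_i$ | $-1/3$ | $-0.30$ | $-0.28$ | $-0.25$ | $0$ |
|---|---|---|---|---|---|
| $\phi(x_i,3x_i+1)$ | 0.703 | 0.628 | 0.635 | 0.625 | 0 |

So $\Psi$ has at least $2^n$ strict local minimizers for this problem. With $\alpha=\beta<3$, Theorem 3.4 shows that the solution is its only stationary point.

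## References

[1] J. Bourgain and L. Tzafriri, Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis, *Israel J. Math.*, 57 (1987), 137-224.

[2] J.S. Chen and S. Pan, A family of NCP functions and a descent method for the nonlinear complementarity problem, *Comput. Optim. Appl.*, 40 (2008), 389-404.

[3] R.W. Cottle, J.S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[4] F. Facchinei and J. Soares, A new merit function for nonlinear complementarity problems and a related algorithm, *SIAM J. Optim.*, 7 (1997), 225-247.

[5] C. Geiger and C. Kanzow, On the resolution of monotone complementarity problems, *Comput. Optim. Appl.*, 5 (1996), 155-173.

[6] C. Kanzow and H. Kleinmichel, A new class of semismooth Newton-type methods for nonlinear complementarity problems, *Comput. Optim. Appl.*, 11 (1998), 227-251.

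[7] J.M. Peng, Unconstrained optimization methods for nonlinear complementarity problem, *J. Comput. Math.*, 13 (1995), 259-266.

[8] H.D. Qi and J.M. Peng, A new unconstrained optimization approach to nonlinear complementarity problems, Technical Report, Academia Sinica, Beijing, 1996 (as cited in [9]).

[9] H.D. Qi and Y.Z. Zhang, A globally derivative-free descent method for nonlinear complementarity problems, *J. Comput. Math.*, 18 (2000), 251-264.

[10] N. Yamashita and M. Fukushima, On stationary points of the implicit Lagrangian for nonlinear complementarity problems, *J. Optim. Theory Appl.*, 84 (1995), 653-663.

[11] P. Youssef, A note on column subset selection, arXiv:1212.0976.
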